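# SHARP RATES FOR INVERSE-STRONGLY MONOTONE PERTURBATIONS WITH INVARIANT GALERKIN SUBSPACES IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an inverse-strongly monotone operator, with constant $1$, on a separable Hilbert space. Suppose that it leaves each of $N\le\infty$ nested Galerkin subspaces invariant up to an error $\beta(1+\|x\|)$, where $\beta\le 1/8$. We prove that a perturbation of size $O(\min\{\sqrt N\beta,\beta^{4/5}\})(1+\|x\|)$ makes all these subspaces exactly invariant and preserves the constant of inverse-strong monotonicity. This order is optimal in the worst case, even among merely monotone perturbations. If $N=\infty$ and both operators are gradients of convex functionals, the optimal order is $\beta^{2/3}$. For linear operators, Arveson's distance formula gives the order $\beta$.

*Mathematics Subject Classification:* 47H05, 47H09, 47J06, 47L35.

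*Keywords:* Inverse-strongly monotone operators, Galerkin subspaces, nonexpansive extension, Tikhonov regularization.

## 1. Introduction

Mixed variational inequalities include operator equations, constrained problems and nonsmooth convex minimization. Let $X$ be a real separable Hilbert space of infinite dimension, $A:X\to X$ a monotone operator, and $\varphi$ a proper convex lower semicontinuous functional. Given $f\in X$, one seeks $x_0$ with

$$\langle A(x_0)-f,x-x_0\rangle+\varphi(x)-\varphi(x_0)\ge0,\quad\forall x\in X. \tag{1.1}$$

Since (1.1) may be ill-posed, Liskovets [9] replaced it by

$$\langle A_h(x_\alpha)+\alpha(x_\alpha-x_*)-f_\delta,x-x_\alpha\rangle+\varphi_\varepsilon(x)-\varphi_\varepsilon(x_\alpha)\ge0,\quad\forall x\in X, \tag{1.2}$$

where $\alpha>0$, $x_*\in X$ is fixed, and $(A_h,f_\delta,\varphi_\varepsilon)$ approximates $(A,f,\varphi)$. For computation, (1.2) is restricted to finite-dimensional subspaces $\{0\}=X_0\subsetneq X_1\subsetneq X_2\subsetneq\cdots$ with dense union.

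Thuy [12, Theorem 2.4] obtained convergence rates for this scheme from hypotheses on the perturbations $A_h$. In Hilbert space, three of them read

$$\|A_h(x)-A(x)\|\le h\rho(x),\qquad \rho(x)=1+\|x\|, \tag{1.3}$$

$$\langle A_h(x)-A_h(y),x-y\rangle\ge m\|A_h(x)-A_h(y)\|^2,\qquad m>0, \tag{1.4}$$

for all $x,y\in X$, and, for large $n$,

$$A_h(X_n)\subset X_n. \tag{1.5}$$

We ask how small $h$ can be if these three requirements are to hold together.

Let $\mathcal M_m$ be the class of operators satisfying (1.4). Let $P_n$ be the orthogonal projection onto $X_n$, and put $Q_n=I-P_n$. The defect

$$\beta_n(A)=\sup_{x\in X_n}\frac{\|Q_nA(x)\|}{\rho(x)},\qquad n\ge1,$$

is an obstruction, since (1.3) and (1.5) imply $h\ge\beta_n(A)$. The defect at a single level is easily removed. The difficulty is that corrections at different levels accumulate.

For linear operators the answer is classical. Arveson's formula [1] says that the distance to the linear operators satisfying (1.5) for all $n$ equals $\sup_n\|Q_nAP_n\|$. A rescaling of $I-2mA_h$ then restores (1.4), at the cost of a factor $2$. The existence of subspaces with $\|Q_nAP_n\|\to0$ is Halmos's quasitriangularity [4]. The closest nonlinear results we know are those of Kopecká [6] and Ciosmak [3], on nonexpansive extensions that stay near a given nonexpansive map. They do not involve invariant subspaces.

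We determine the sharp orders for nonlinear operators. Take $m=1$, $A\in\mathcal M_1$ and $\sup_n\beta_n(A)\le\beta\le1/8$. Then (1.3)–(1.5) can be achieved for all $n$ with $h=7\beta^{4/5}$ (Theorem 2.3). If $A$ is potential, a potential $A_h$ exists with $h=3\beta^{2/3}$ (Theorem 2.4). The examples of Section 3 show that neither exponent can be increased, for any choice of the subspaces. We also find the sharp dependence on the number of subspaces. The differentiability and source conditions of [12] are not considered here.

Throughout, *potential* means being the gradient of a convex functional, $t_+=\max\{t,0\}$, and $E$ denotes expectation. All random vectors take finitely many values. We shall use the fact that $A\in\mathcal M_m$ if and only if $I-2mA$ is nonexpansive.

## 2. Main results

In this section the $X_n$ may be any nondecreasing sequence of closed subspaces with dense union. For a random vector $\xi$ put

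$$D_n(\xi)^2=\min_{q\in X_n}E\|\xi-q\|^2=E\|\xi-E\xi\|^2+\|Q_nE\xi\|^2.$$

The minimum is attained at $P_nE\xi$, and $D_n$ is a seminorm. Suppose that the law of $\xi'$ is the mixture of the law of $\xi$, with weight $1-\lambda$, and a point $q\in X_n$, with weight $\lambda$. Then

$$D_n(\xi')^2=(1-\lambda)^2D_n(\xi)^2+\lambda(1-\lambda)E\|\xi-q\|^2. \tag{2.1}$$

To see this, translate $q$ to $0$ and use $D_n(\xi)^2=E\|\xi\|^2-\|P_nE\xi\|^2$.

We begin with a version of Kirszbraun's theorem [5] that respects the subspaces. Its one-point step follows Minty's minimax argument [11], and the additive tolerance is in the spirit of [3, 6].

**Theorem 2.1.** *Let $\emptyset\ne K\subset X$, $T:K\to X$ and $\eta:K\to[0,\infty)$. Assume that*

$$D_n(T\xi)^2\le D_n(\xi)^2+E\eta(\xi)^2 \tag{2.2}$$

*for all $n\ge1$ and all $K$-valued random vectors $\xi$. Then there is a nonexpansive $G:X\to X$ such that $G(X_n)\subset X_n$ for all $n\ge 1$ and $\|Gx-Tx\|\le\eta(x)$ on $K$.*

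*Proof.* Call a set $\Gamma$ of triples $(x,y,e)\in X\times X\times[0,\infty)$ *$k$-admissible* if

$$D_k(y)^2\le D_k(x)^2+Ee^2$$

for every finitely supported probability on $\Gamma$. By (2.2), the set $\Gamma_0=\{(x,Tx,\eta(x)):x\in K\}$ is $k$-admissible for every $k\ge1$.

Let $\Gamma\supset\Gamma_0$ be $k$-admissible for all $k\ge n$, and let $p\in X_n$. We claim that some $q\in X_n$ satisfies

$$\|q-y\|^2\le\|p-x\|^2+e^2,\quad\forall(x,y,e)\in\Gamma. \tag{2.3}$$

Fix finitely many triples. For any probability on them,

$$E\|y-P_nEy\|^2\le D_n(x)^2+Ee^2\le E\big(\|x-p\|^2+e^2\big).$$

Apply the minimax theorem on the product of the simplex of probabilities and the convex hull of the points $P_ny$. It gives a point $q$ satisfying (2.3) for these triples. Weak compactness of closed balls then proves the claim.

The set $\Gamma\cup\{(p,q,0)\}$ is again $k$-admissible for all $k\ge n$. Indeed, give the new triple the weight $\lambda$. Since $p,q\in X_k$, formula (2.1) applies to both coordinates. The required inequality is the sum of $(1-\lambda)^2$ times the old one and $\lambda(1-\lambda)$ times the expectation of (2.3).

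Starting from $\Gamma_0$, adjoin in this way the points $p$ of a countable dense subset of $X_1$, then those of a countable dense subset of $X_2$, and so on. Admissibility is preserved under increasing unions, so after the $n$th stage the set is still $k$-admissible for $k\ge n$.

By (2.3), the resulting map $p\mapsto q$ is well defined and nonexpansive. Its continuous extension $G$ to $X$ leaves each $X_n$ invariant. Letting $p\to x\in K$ in (2.3) gives $\|Gx-Tx\|\le\eta(x)$. □

Next we construct nonexpansive maps that remove small tails at all levels at once.

**Lemma 2.2.** *There are nonexpansive maps $\Psi_\sigma:X\to X$, $\sigma\ge0$, with $\Psi_0=I$, such that for all $y\in X$, $n\ge1$ and $\sigma,\tau\ge0$,*

$$\|Q_ny\|\le\sigma\ \Longrightarrow\ \Psi_\sigma y\in X_n, \tag{2.4}$$

$$\|\Psi_\sigma y-\Psi_\tau y\|\le2\sqrt3\,|\sigma^{2/3}-\tau^{2/3}|\,\|y\|^{1/3}. \tag{2.5}$$

*Proof.* For $\sigma>0$ let $\omega_\sigma(r)=\min\{1,\sigma^{2/3}r^{-1/3}\}$, with $\omega_\sigma(0)=1$, and let $\omega_0=0$. For $z\in X$ put

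$$z_k=(P_k-P_{k-1})z,\qquad r_k(t)=\|Q_kz\|^2+t\|z_k\|^2,$$

$$B_\sigma z=\sum_{k\ge1}\Big(\int_0^1\omega_\sigma(r_k(t))\,dt\Big)z_k.$$

Each term is continuous in $z$, and $\|Q_nB_\sigma z\|\le\|Q_nz\|$. Hence $B_\sigma$ is continuous. By Jensen's inequality,

$$\|B_\sigma z-B_\tau z\|^2\le\int_0^{\|z\|^2}|\omega_\sigma-\omega_\tau|^2\,dr\le3|\sigma^{2/3}-\tau^{2/3}|^2\|z\|^{2/3}. \tag{2.6}$$

We show that $B_\sigma$ is monotone, which is a nonlinear form of a weighted Hardy inequality. Since $B_\sigma z=\sigma B_1(z/\sigma)$ for $\sigma>0$, we may take $\sigma=1$ and write $\omega=\omega_1$. Define the increasing $C^1$ function

$$\chi(r)=\begin{cases}\sqrt{r+2},&0\le r\le1,\\[2pt] \frac{\sqrt3}{2}(r^{1/3}+1),&r\ge1.\end{cases}$$

We claim that for $r,\tilde r\ge0$, $\Delta=\chi(r)-\chi(\tilde r)$ and $u,\tilde u\in X$,

$$\langle\omega(r)u-\omega(\tilde r)\tilde u,u-\tilde u\rangle\ge2\Delta\big(\chi'(r)\|u\|^2-\chi'(\tilde r)\|\tilde u\|^2\big). \tag{2.7}$$

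By symmetry, assume $r\ge\tilde r$. Set

$$c=\omega(r)-2\Delta\chi'(r),\qquad \tilde c=\omega(\tilde r)+2\Delta\chi'(\tilde r)>0.$$

It suffices to check that $4c\tilde c\ge(\omega(r)+\omega(\tilde r))^2$. With $p=r^{1/3}$ and $q=\tilde r^{1/3}$, there are three cases.

(a) If $r\le1$, then $c=\chi(\tilde r)/\chi(r)=1/\tilde c$, and equality holds.

(b) If $\tilde r\ge1$, then $c=(p+q)/(2p^2)$ and $\tilde c=(p+q)/(2q^2)$, and equality holds again.

(c) If $\tilde r<1<r$, put $v=\chi(\tilde r)/\sqrt3\le1$. Then $c=(p-1+2v)/(2p^2)$ and $\tilde c=(p+1)/(2v)$, so

$$4c\tilde c=\frac{p+1}{p^2}\Big(\frac{p-1}{v}+2\Big)\ge\Big(1+\frac1p\Big)^2.$$

This proves (2.7). Given $z,\tilde z\in X$, apply it with $u=z_k$, $\tilde u=\tilde z_k$, $r=r_k(t)$ and $\tilde r=\tilde r_k(t)$. Its right side is then $d(\Delta^2)/dt$. After integration in $t$, the sum over $k$ telescopes, and we obtain

$$\langle B_1z-B_1\tilde z,z-\tilde z\rangle\ge\big(\chi(\|z\|^2)-\chi(\|\tilde z\|^2)\big)^2\ge0.$$

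By Minty's theorem [10], the resolvent $J_\sigma=(I+B_\sigma)^{-1}$ of the continuous monotone operator $B_\sigma$ is defined on all of $X$. Both $J_\sigma$ and $\Psi_\sigma=2J_\sigma-I$ are nonexpansive.

Let $z=J_\sigma y$. Each $z_k$ equals $y_k$ divided by a number at least $1$. If $\|Q_ny\|\le\sigma$, then $\|Q_nz\|\le\sigma$, and so $Q_nB_\sigma z=Q_nz$. Since $\Psi_\sigma y=z-B_\sigma z$, this gives (2.4).

Finally, $z=J_\tau(z+B_\tau z)$, whence $\|J_\sigma y-J_\tau y\|\le\|B_\sigma z-B_\tau z\|$. Now (2.5) follows from (2.6) and $\|z\|\le\|y\|$. □

Used alone, the lemma removes a defect $\beta$ at a cost of order $\beta^{2/3}$. To do better, we apply a small fraction of $\Psi_\sigma$ with a much larger threshold, and let Theorem 2.1 remove what remains.

**Theorem 2.3.** *Let $A\in\mathcal M_m$, $1\le N\le\infty$ and $0<m\beta\le1/2$. Assume that $\beta_n(A)\le\beta$ for all integers $1\le n\le N$. Then there is $A_h\in\mathcal M_m$ satisfying (1.5) for all these $n$, and (1.3) with*

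$$h=\min\{2\sqrt N\,\beta,\ 7m^{-1/5}\beta^{4/5}\}.$$

*Proof.* If $N<\infty$, redefine $X_n=X$ for $n>N$. Adding a constant from $X_1$ to both operators affects neither the hypotheses nor the conclusion. So we may assume $P_1A(0)=0$, and hence $\|A(0)\|\le\beta$.

Put $R=I-2mA$ and $\nu=2m\beta\le1$. Then $R$ is nonexpansive, and

$$\|Rx\|\le\rho(x)\quad(x\in X),\qquad\|Q_nRx\|\le\nu\rho(x)\quad(x\in X_n). \tag{2.8}$$

Set

$$s=\nu^{3/5},\quad\mu=\nu^{2/5},\quad\kappa=2\sqrt3\,\nu^{4/5},\qquad\tilde Rx=(1-\mu)Rx+\mu\Psi_{s\rho(x)}Rx.$$

By (2.5) and (2.8), $\|\tilde Rx-Rx\|\le\kappa\rho(x)$.

Fix $n$ and a random vector $\xi$, and write

$$y=R\xi,\quad\bar\rho=\rho(E\xi),\quad V=E\|y-Ey\|^2,\quad t=\|Q_nEy\|.$$

With $p=P_nE\xi$, the second inequality in (2.8) gives

$$V+(t-\nu\bar\rho)_+^2\le E\|y-Rp\|^2\le E\|\xi-p\|^2=D_n(\xi)^2. \tag{2.9}$$

Let $c$ be the point nearest to $Ey$ in the cylinder $\{x:\|Q_nx\|\le s\bar\rho\}$. By (2.4), $\Psi_{s\bar\rho}c\in X_n$, so

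$$D_n(\Psi_{s\bar\rho}y)^2\le E\|y-c\|^2=V+(t-s\bar\rho)_+^2.$$

Put $w=(1-\mu)y+\mu\Psi_{s\bar\rho}y$. Using the convexity of $D_n^2$, the identity $\mu s=\nu$ and (2.9), we get

$$\begin{aligned}D_n(w)^2&\le V+(1-\mu)t^2+\mu(t-s\bar\rho)^2\\&=V+t^2-2\nu\bar\rho t+\nu s\bar\rho^2\\&\le V+(t-\nu\bar\rho)_+^2+\nu^{8/5}\bar\rho^2\\&\le D_n(\xi)^2+\nu^{8/5}E\rho(\xi)^2.\end{aligned} \tag{2.10}$$

For $a,b>0$ we have $a^{1/3}|a^{2/3}-b^{2/3}|\le|a-b|$. Thus (2.5) and (2.8) yield

$$\|\tilde R\xi-w\|\le\kappa|\rho(\xi)-\bar\rho|\le\kappa\|\xi-E\xi\|.$$

Consequently $D_n(\tilde R\xi)\le D_n(w)+\kappa D_n(\xi)$. Together with (2.10), this shows that $T=\tilde R/(1+\kappa)$ satisfies (2.2) on $K=X$ with $\eta=\nu^{4/5}\rho$.

Let $G$ be given by Theorem 2.1. Since $\|Tx-Rx\|\le2\kappa\rho(x)$,

$$\|Gx-Rx\|\le(1+4\sqrt3)\nu^{4/5}\rho(x).$$

The operator $A_h=(I-G)/(2m)$ belongs to $\mathcal M_m$ and satisfies (1.5). As $2^{-1/5}(1+4\sqrt3)<7$, it satisfies (1.3) with $h=7m^{-1/5}\beta^{4/5}$.

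It remains to obtain the other bound when $N<\infty$. With the blocks $y_k$ as in Lemma 2.2, define

$$S_\sigma y=y_1+\sum_{k=2}^{N+1}\Big(1-\frac{\sigma}{\|y_k\|}\Big)_+y_k,$$

omitting zero blocks. This map is nonexpansive and has property (2.4). Moreover, $S_0=I$ and $\|S_\sigma y-S_\tau y\|\le\sqrt N|\sigma-\tau|$. Therefore

$$Gx=(1+\sqrt N\nu)^{-1}S_{\nu\rho(x)}Rx$$

is nonexpansive, leaves each $X_n$ invariant, and satisfies $\|Gx-Rx\|\le2\sqrt N\nu\rho(x)$. The corresponding $A_h$ satisfies (1.3) with $h=2\sqrt N\beta$. □

When $A$ is potential, (1.1) is a minimization problem. We now seek perturbations that preserve this structure. The proof combines the classical renorming that makes a basis monotone with the sup- and inf-convolutions of Lasry and Lions [8].

**Theorem 2.4.** *Let $A\in\mathcal M_m$ be potential, and assume that $\beta_n(A)\le\beta$ for all $n\ge1$, where $0<m\beta\le1/8$. Then there is a potential $A_h\in\mathcal M_m$ satisfying (1.5) for all $n\ge1$, and (1.3) with $h=3m^{-1/3}\beta^{2/3}$.*

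*Proof.* Replacing $A$ by $mA$, we take $m=1$. As before, we may assume $\|A(0)\|\le\beta$. Write $A=\nabla F$, $\lambda=\beta^{2/3}\le1/4$ and $q=\frac12\|\cdot\|^2$. The functionals

$$F_1=(1-2\lambda)F+\lambda q,\qquad F_2=F_1+2\lambda^2(1+\|\cdot\|^2)$$

are convex and have $1$-Lipschitz gradients. Put

$$\phi_i(x)=\sup_u\{F_i(u)-q(u-x)\}=(q-F_i)^*(x)-q(x).$$

The functional $q-F_i$ is also convex with a $1$-Lipschitz gradient, so its conjugate is $1$-strongly convex [2, Theorem 18.15]. Hence $\phi_i$ is proper, convex and lower semicontinuous. Biconjugation gives

$$F_i(u)=\inf_x\{\phi_i(x)+q(u-x)\}.$$

Let $u\in X_n$ and $v\perp X_n$. Then

$$|\langle\nabla F_1(u),v\rangle|\le\beta\rho(u)\|v\|\le\lambda q(v)+\lambda^2(1+\|u\|^2).$$

Since $F_1$ is $\lambda$-strongly convex and $\nabla F_1$ is $(1-\lambda)$-Lipschitz, it follows that

$$-\lambda^2(1+\|u\|^2)\le F_1(u+v)-F_1(u)\le q(v)+\lambda^2(1+\|u\|^2).$$

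Use the right inequality for $v$ and the left one for $Q_nx$ in place of $v$. This gives

$$F_1(u+v)-q(u+v-P_nx)\le F_2(u+Q_nx)-q(u+Q_nx-x).$$

Taking the supremum over $u$ and $v$, we find $\phi_1(P_nx)\le\phi_2(x)$.

The convex lower semicontinuous functional $\phi=\sup_{n\ge1}\phi_1\circ P_n$ therefore satisfies

$$\phi_1\le\phi\le\phi_2,\qquad \phi\circ P_n\le\phi,$$

where the first inequality uses the lower semicontinuity of $\phi_1$. Its Moreau envelope $\tilde F(u)=\inf_x\{\phi(x)+q(u-x)\}$ has gradient $A_h\in\mathcal M_1$, and

$$F_1\le\tilde F\le F_2,\qquad\tilde F\circ P_n\le\tilde F.$$

Each $u\in X_n$ thus minimizes $\tilde F$ on $u+X_n^\perp$, which proves (1.5).

For $W=\tilde F-F_1$ and all $x,v$ we have

$$0\le W(x+v)\le W(x)+\langle\nabla W(x),v\rangle+q(v).$$

Taking $v=-\nabla W(x)$ gives $\|\nabla W(x)\|^2\le2W(x)\le4\lambda^2\rho(x)^2$. Also,

$$\|\nabla F_1(x)-A(x)\|=\lambda\|x-2A(x)\|\le\lambda\rho(x).$$

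Hence $\|A_h(x)-A(x)\|\le3\lambda\rho(x)$. □

**Remarks.**

1. Let $A\in\mathcal M_m$. Perturbations satisfying (1.3), (1.4), and (1.5) for $n\ge n(h)$ exist for every $h>0$ if and only if $\beta_n(A)\to0$. Necessity follows from $h\ge\beta_n(A)$. For sufficiency, apply Theorem 2.3 to the subspaces $X_n$, $n\ge n_0$, with $n_0$ large.

2. For $\eta=0$, condition (2.2) is also necessary, as one sees by comparing $G\xi$ with $G(P_nE\xi)$. It therefore characterizes the maps that have a nonexpansive extension leaving all $X_n$ invariant. For a single point it reads $\|Q_nTx\|\le\|Q_nx\|$, which is Lance's condition for linear interpolation [7].

3. Suppose that (1.4) and (1.5) hold and that $\varphi_\varepsilon\circ P_n\le\varphi_\varepsilon$. Testing with $P_nx$ shows that the Galerkin solution $x_{\alpha,n}$ solves (1.2) on all of $X$, with data $P_nf_\delta$ and $P_nx_*$. By strong monotonicity, the discretization error is then controlled by the data alone:
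$$\|x_{\alpha,n}-x_\alpha\|\le\alpha^{-1}\|Q_nf_\delta\|+\|Q_nx_*\|.$$

## 3. Examples

We return to strictly increasing finite-dimensional subspaces. One family of potential operators shows that both estimates are sharp.

Choose unit vectors $e_k\in X_{2k-1}\ominus X_{2k-2}$ and $e_k'\in X_{2k}\ominus X_{2k-1}$. For $0<\theta\le1$ and $b>0$ put

$$F_{\theta,b}(x)=\frac12\sum_{k\ge1}\psi_b(\langle x,e_k-\theta e_k'\rangle),\qquad\psi_b(t)=\begin{cases}t^2/2,&|t|\le b,\\ b|t|-b^2/2,&|t|>b.\end{cases}$$

Its gradient is

$$A_{\theta,b}(x)=\frac12\sum_{k\ge1}\psi_b'(\langle x,e_k-\theta e_k'\rangle)(e_k-\theta e_k').$$

The function $\psi_b'$ is nondecreasing, $1$-Lipschitz, bounded by $b$ in absolute value, and zero at $0$. It follows that

$$A_{\theta,b}\in\mathcal M_1,\qquad\beta_n(A_{\theta,b})\le\theta b/2\quad\text{for all }n.$$

The vectors $v_k=\theta e_k+e_k'$ are orthogonal to every $e_j-\theta e_j'$.

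**Theorem 3.1.** *Let $m>0$, and write $d(\tilde A,A)=\sup_{\|x\|\le1}\|\tilde A(x)-A(x)\|$.*

(i) *Let $0<m\beta\le1/2$ and $1\le N\le\infty$. There is a potential $A\in\mathcal M_m$ with $\sup_n\beta_n(A)\le\beta$ such that*

$$d(\tilde A,A)\ge c\min\{\sqrt N\beta,\ m^{-1/5}\beta^{4/5}\}$$

*for every monotone $\tilde A:X\to X$ leaving $X_n$ invariant for $1\le n\le N$. Here $c>0$ is an absolute constant. If $N=\infty$, invariance for all large $n$ suffices.*

(ii) *Let $0<m\beta\le1/8$. There is a potential $A\in\mathcal M_m$ with $\sup_n\beta_n(A)\le\beta$ such that*

$$d(\tilde A,A)\ge\tfrac1{24}m^{-1/3}\beta^{2/3}$$

*for every potential $\tilde A$ leaving $X_n$ invariant for all large $n$.*

Since (1.3) implies $d(A_h,A)\le2h$, these are lower bounds for $h$.

*Proof.* By scaling we take $m=1$. We write $d=d(\tilde A,A)$, which we may assume finite, and use $C,C_1,C_2$ for positive absolute constants.

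(i) First let $A=A_{\theta,b}$ with $\theta\le1/2$ and $b\le\theta^4/8$. Put

$$\gamma=1-\theta^2,\qquad a=4b/\theta,\qquad w_j=aj\gamma^{j-1}\quad(j\ge0).$$

Then

$$w_{j+1}-w_j=a\gamma^{j-1}(\gamma-j\theta^2)\quad(j\ge0),$$

$$w_j'':=w_{j+1}-2w_j+w_{j-1}=a\theta^2\gamma^{j-2}(j\theta^2-1-\gamma)\quad(j\ge1).$$

We have

$$\sum_j w_j^2=\frac{a^2(1+\gamma^2)}{(1-\gamma^2)^3}\le a^2\theta^{-6}\le\frac14.$$

Since $\gamma\ge3/4$ and $\sum_{j\ge0}(1+j\theta^2)^2\gamma^{2j}\le C\theta^{-2}$, we also have

$$\sum_{j\ge0}(w_{j+1}-w_j)^2\le Cb^2\theta^{-4},\qquad\sum_{j\ge1}(w_j'')^2\le Cb^2. \tag{3.1}$$

We test monotonicity along the sequence

$$u_t=be_t+\sum_{k=1}^{t-1}w_{t-k}v_k\in X_{2t-1},\qquad t=1,2,\dots$$

These points lie in the unit ball, and $A(u_t)=\frac b2(e_t-\theta e_t')$. For $t\ge2$ let $u_t''=u_{t+1}-2u_t+u_{t-1}$. Using $a\theta=4b$, we find

$$P_{2t-1}u_t''=2be_t+be_{t-1}+\sum_{k=1}^{t-1}w_{t-k}''v_k.$$

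Together with (3.1), this gives

$$\langle A(u_t),P_{2t-1}u_t''\rangle=b^2,\quad\|P_{2t-1}u_t''\|\le C_1b,\quad\|u_t-u_{t-1}\|\le C_1b\theta^{-2}. \tag{3.2}$$

Let $L=\lceil2C_1\theta^{-2}\rceil$. Suppose that $\tilde A$ leaves $X_{2t-1}$ invariant for $L$ consecutive indices $t=i,\dots,l$, with $i\ge2$. For each of them, (3.2) yields

$$\langle\tilde A(u_t),u_t''\rangle=\langle\tilde A(u_t),P_{2t-1}u_t''\rangle\ge b^2-C_1bd.$$

On the other hand, summation by parts and monotonicity give

$$\begin{aligned}\sum_{t=i}^l\langle\tilde A(u_t),u_t''\rangle={}&\langle\tilde A(u_l),u_{l+1}-u_l\rangle-\langle\tilde A(u_i),u_i-u_{i-1}\rangle\\&-\sum_{t=i}^{l-1}\langle\tilde A(u_{t+1})-\tilde A(u_t),u_{t+1}-u_t\rangle\\ \le{}&2\Big(\frac{3b}{4}+d\Big)C_1b\theta^{-2}\le Lb\Big(\frac{3b}4+d\Big).\end{aligned}$$

Here we used $\|A(u_t)\|\le3b/4$. Comparing the two estimates, we obtain

$$d\ge\frac{b}{4(C_1+1)}. \tag{3.3}$$

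With $i=2$, this argument uses invariance only at levels $n\le2L+1\le C_2\theta^{-2}$. If $N=\infty$, we may take $i$ as large as we wish.

Now choose

$$\theta=\max\{(8\beta)^{1/5},(C_2/N)^{1/2}\},\qquad b=\beta/\theta.$$

Then $b\le\theta^4/8$ and $C_2\theta^{-2}\le N$, and $b$ is comparable to $\min\{\sqrt N\beta,\beta^{4/5}\}$. If $\theta\le1/2$, the assertion follows from (3.3).

If $\theta>1/2$, this minimum is at most $C\beta$. In that case take $A=A_{1,\beta}$ instead. Since $\|Q_{2k-1}A(\beta e_k)\|=\beta/2$ for every $k$, we get $d\ge\beta/2$.

(ii) Take $\theta=\beta^{1/3}$, $b=\theta^2$, $F=F_{\theta,b}$ and $A=\nabla F$. Let $\tilde A=\nabla\tilde F$, with $\tilde F$ convex, leave $X_n$ invariant for $n>2k_0$. Put $L=\lfloor1/(2b)\rfloor$, so that $1/4\le Lb\le1/2$. Define

$$z_j=\theta\sum_{k=k_0+1}^{k_0+j}v_k\quad(0\le j\le L),\qquad p_j=z_j+be_{k_0+j+1}\quad(0\le j<L).$$

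These points lie in the unit ball, and

$$F(z_j)=0,\qquad F(p_j)=b^2/4,\qquad p_j=P_{2(k_0+j)+1}z_{j+1}.$$

Invariance gives $\langle\tilde A(p_j),z_{j+1}-p_j\rangle=0$, so $\tilde F(z_{j+1})\ge\tilde F(p_j)$ by convexity. Moreover, $\tilde F-F$ is $d$-Lipschitz on the unit ball. Hence

$$\tilde F(z_{j+1})\ge\tilde F(p_j)\ge\tilde F(z_j)+b^2/4-bd.$$

Summing over $j$, we obtain

$$d\ge\tilde F(z_L)-\tilde F(0)\ge L(b^2/4-bd)\ge b/16-d/2.$$

Thus $d\ge b/24=\beta^{2/3}/24$. □

The table lists the worst-case orders for $m=1$, $N=\infty$ and $\beta\to0$.

| $A\in\mathcal M_1$ | Class of $A_h$ | Optimal order of $h$ |
|---|---|---|
| linear | linear, in $\mathcal M_1$ | $\beta$ (Arveson [1]) |
| arbitrary | $\mathcal M_1$, or all monotone operators | $\beta^{4/5}$ |
| potential | potential, in $\mathcal M_1$ or not | $\beta^{2/3}$ |

Table 3.1

**Remarks.**

1. For $m=1$, the worst-case cost of invariance grows like $\sqrt N\beta$ until $N$ reaches the order $\beta^{-2/5}$. Further subspaces change it by at most a constant factor.

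2. The operator in Theorem 3.1(ii) comes from a convex minimization problem. For $m=1$, Theorem 2.3 gives it a perturbation satisfying (1.3)–(1.5) with $h=7\beta^{4/5}$, while every potential one needs $h\ge\beta^{2/3}/48$. For small $\beta$, its nearly optimal perturbations therefore cannot be potential.
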